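# The Spacing of Optimal Threshold Levels in Stochastic Fluid Models

Claude

*Autonomous unpublished manuscript*

**Abstract** A machine with several capacity and demand states is controlled by one hedging point for each state in which capacity exceeds demand. As backlogs become expensive or the load grows, the optimal hedging points go to infinity. We ask whether they travel together. We assume linear costs, exponential holding times in the states with excess capacity, and arbitrary finite-variance holding times in the other states, where the machine runs at full rate. Under a Cramér condition, the differences between the optimal hedging points converge as the backlog cost grows, and the problem with a service-level constraint has the same limit. As the load tends to one, the differences converge to a limit that does not depend on the costs, with no further tail assumption. For these systems, this proves and sharpens a conjecture of Gürkan, Karaesmen and Özdemir. With regularly varying outages and a growing backlog cost, the differences instead live on the scale of the square root of the hedging level, and we find their limit explicitly.

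**Keywords** Hedging points · Stochastic fluid models · Service-level constraints · Heavy traffic · Heavy tails · Markov renewal theory

## 1 Introduction

Gürkan et al. (2007) used sample-path optimization to compute optimal hedging points for a machine with many capacity and demand states. Their tables contain a pattern on which they do not comment. Their Table 6 solves a cost minimization problem whose optimal backlog probability is 1/11. Their Table 11 treats the same system with the backlog probability constrained to 0.05. The eight hedging points of the first solution range from 3.96 to 24.78. In the solution $z_B^*$ of the second problem, each is larger by an amount between 5.45 and 6.63. The objective has changed, but the solution has almost only been translated.

They do notice a similar effect when the load is raised. In their Section 5.2.1 they conjecture that the differences between the optimal hedging points become negligible compared with their values.

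These observations suggest a question: *does a system have a spacing of hedging points of its own, independent of what drives them upwards?* We answer it for systems whose holding times are exponential in the states with excess capacity and have finite variance in the others. This class contains Examples 1–3 of Gürkan et al. (2007), as well as constant-demand systems with general repair times.

The answer depends on why the hedging level is high.

1. If backlogs become expensive and outages satisfy a Cramér condition, the spacing converges. The service-level problem has the same limit (Theorem 1).
2. If the load tends to one, the spacing converges to a limit that does not depend on the costs. The saving over a single hedging point, divided by the spare capacity, also converges. Thus the extra hedging points are worth less and less, although their differences persist (Theorem 2).
3. If backlogs become expensive and outages have regularly varying tails, the hedging points separate like the square root of their level, except in degenerate cases. The constants come from one linear system and one piecewise linear maximization (Theorem 3).

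Section 2 reviews related work and Section 3 describes the model. Section 4 states and proves the theorems, Section 5 works out an example, and Section 6 concludes. The lemmas are proved in Appendices 1 and 2, and the service-level statement in Appendix 3.

## 2 Literature

Hedging point policies go back to Kimemia and Gershwin (1983). Their optimality for two machine states was proved by Akella and Kumar (1986) and Bielecki and Kumar (1988); Sethi et al. (2002) survey the multi-state theory. Sharifnia (1988) evaluates multiple hedging point policies, and Brémaud et al. (1997) study their stability and gradients. Liberopoulos and Hu (1995) determine the *order* of the optimal hedging points for special transition structures. The abstract of a conference paper (CDC 2003) announces a condition for just-in-time optimality and a study of the dependence on the cost ratio. We know of no earlier limit theorem for the *differences* between optimal hedging points.

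The closest asymptotic results concern the level of the safety stock. Glasserman (1997) obtains asymptotically exact base-stock levels for a capacitated system as the service level or backorder penalty grows. The formula for the common hedging point in Theorem 1 is of that type. Bertsimas and Paschalidis (2001) allow dependent demand and capacity, and set hedging points by large deviations, on a scale that does not resolve bounded differences. Chen et al. (2017) bound state-dependent base-stock levels through derivatives of the optimality equations and study long lead times.

Manafzadeh Dizbin (2020) compares state-dependent and single thresholds numerically. In heavy traffic, Nguyen et al. (2026) obtain bounded regret for a hedging policy in matching models. For our one-dimensional model, Theorem 2 shows that the loss from using one hedging point tends to zero, and identifies its first-order term.

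Several of our tools are standard. We use the marginal value function, a matrix Wiener–Hopf factorization (Rogers 1994; Asmussen 2003, Chapter XI), and local asymptotics for heavy-tailed convolutions (Asmussen et al. 2003). The last step in the proof of Theorem 3 resembles a relaxation limit for conservation laws (Natalini 1996).

## 3 Problem description

The environment is an irreducible semi-Markov process with finitely many states. The next state is drawn from a fixed matrix, independently of the holding time. State $i$ has capacity $r_i\ge0$ and demand rate $d_i>0$.

States $1,\dots,n$ are *non-deficient*: $a_i=r_i-d_i>0$. Their holding times are exponential with rates $q_i$. There is at least one further state, and all further states are *deficient*: $r_i<d_i$. Their holding times are positive with finite variance. The mean capacity $\bar r$ exceeds the mean demand $\bar d$.

Given $z\in\mathbf R^n$, the production rate $v$ in a non-deficient state $i$ is $r_i$, $d_i$ or $0$, according as the inventory $X$ is below, at or above $z_i$. In deficient states the machine runs at capacity, as in Gürkan et al. (2007). Let $J(z)$ be the long-run average of $c^+X^++c^-X^-$, where $c^+,c^->0$, and put

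$$\delta=c^+/(c^++c^-).$$

We write $z^*$ for the minimizer of $J$, and $s$ for the *best common hedging point*, the minimizer of $t\mapsto J(t\mathbf 1)$. Lemma 3 shows that both exist and are unique. We also consider the service-level problem

$$\min_{z\ge0}\ \overline{X^+}(z)\quad\text{s.t.}\quad P_{blog}(z)\le\delta, \tag{3.1}$$

where the bar denotes a long-run average and $P_{blog}$ is the long-run fraction of time with $X<0$.

An *outage* is a maximal run of deficient states. We delete outages from the time axis, so that they become downward jumps of $X$.

Let $\nu_{ij}(dy)$ be $q_i$ times the probability that, on leaving $i$, the next non-deficient state is $j$ and the inventory drops by $y\ge0$ in between. The matrix measure $\nu$ has a finite second moment. Put $\bar\nu_i(u)=\sum_j\nu_{ij}((u,\infty))$. The remaining environment $\alpha$ is a Markov chain with generator $Q=\nu([0,\infty))-\operatorname{diag}(q)$ and stationary row vector $\pi$.

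Let $m_i(u)\,du$ be $q_i$ times the expected time that an outage following state $i$ spends at depth $du$ below its starting level. Then $m_i(u)$ lies between two positive multiples of $\bar\nu_i(u)$. The measure $m_i(du)$ has this density and, in addition, a unit atom at $0$. Define

$$M_i=m_i([0,\infty)),\qquad \bar M_i(x)=m_i((x,\infty)),\qquad h=M-\bar M/\delta,$$

$$G_i(x)=\int\big(x-u+(x-u)^-/\delta\big)\,m_i(du),\qquad \mu=\sum_i\pi_i\Big(a_i-\int_0^\infty\bar\nu_i\Big).$$

Thus $G'=h$ a.e. and $\mu=(\bar r-\bar d)\,\pi M>0$.

In steady state, $X$ lies between $\min z-W$ and $\max z-W$, where $W$ is the workload of a stable Markov-modulated M/G/1 queue and has a finite mean. The process $(X,\alpha)$ regenerates at the points $(z_i,i)$, each of which has positive stationary probability. With $E^z$ denoting stationary expectation,

$$J(z)=c^+E^z[G]/\pi M. \tag{3.2}$$

Inside $E^z$, functions are evaluated at $(X,\alpha)$, and $\iota=r_\alpha-v$ is the rate of lost production.

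Finally, let the machine run at capacity forever. The state in which $X$ first reaches level $x$ is a Markov chain in $x$, also when $\mu=0$. Conditioning on the first jump shows that its generator $\Lambda$ satisfies

$$A\Lambda=\int\nu(dy)\,e^{\Lambda y}-\operatorname{diag}(q),\qquad A=\operatorname{diag}(a). \tag{3.3}$$

It is irreducible because $Q$ is. Its stationary row vector is denoted by $\eta$.

## 4 The spacing of the hedging points

### 4.1 Main results

In Theorems 1 and 3, the system and $c^+$ are fixed and $\delta\to0$. The first theorem uses the following condition.

**(C)** For some $\theta>0$, $\int ye^{\theta y}\nu(dy)$ is finite and $F(\theta)=\int e^{\theta y}\nu(dy)-\operatorname{diag}(q)-\theta A$ has Perron eigenvalue zero.

It holds, for example, if the deficient states have exponential or phase-type holding times.

**Theorem 1** *Assume* (C). *There are $\zeta\in\mathbf R^n$ and constants $C_1,D_1$, depending only on the system, with the following properties as $\delta\to0$.*

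(a) *We have*

$$s=\theta^{-1}\log(1/\delta)+C_1+o(1),\qquad z^*-s\mathbf 1\to\zeta,\qquad J(s\mathbf 1)-J(z^*)\to c^+(\bar r-\bar d)D_1.$$

*Moreover, $D_1>0$ unless $\zeta=0$.*

(b) *For small $\delta$, $z^*$ is feasible for* (3.1). *If $\hat z$ is feasible and $\overline{X^+}(\hat z)\le\overline{X^+}(z^*)$, in particular if $\hat z$ solves* (3.1), *then $\hat z-s\mathbf 1\to\zeta$.*

**Theorem 2** *Fix the costs and the law of the environment. Let the rates $r_i,d_i$ converge to limits that satisfy $d_i>0$ and $r_i\ne d_i$, in such a way that $\bar r-\bar d\downarrow0$. Then $s\to\infty$ and*

$$z^*-s\mathbf 1\to\zeta^0,\qquad \frac{J(s\mathbf 1)-J(z^*)}{c^+(\bar r-\bar d)}\to D_0 .$$

*The finite limits $\zeta^0$ and $D_0$ depend on the limiting system but not on $c^+$ or $c^-$. Moreover, $D_0>0$ unless $\zeta^0=0$.*

For heavy tails we use the following condition.

**(RV)** There is a function $\bar F$, regularly varying with index $-\beta<-2$, such that $\bar\nu_i(u)/\bar F(u)\to\lambda_i$ and $m_i(u)/\bar F(u)\to\lambda_i'$ as $u\to\infty$. The limits are finite and $\lambda\ne0$.

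It holds, for example, if every outage is a single Pareto holding time of index $\beta$. Put $\chi=\lambda'+(\pi M/\mu)\lambda$, and define $k\in\mathbf R^n$ and a concave function $H$ by

$$Qk=M-\frac{\pi M}{\pi\chi}\,\chi,\qquad \eta k=0,\qquad H(\omega)=\mu\omega-\sum_i\pi_ir_i(\omega-k_i)^+ .$$

Since $0<\mu<\pi r$, the function $H$ attains its maximum $H^*$.

**Theorem 3** *Assume* (RV). *As $\delta\to0$, we have $s\to\infty$ and*

$$\frac{z_i^*-s}{\sqrt s}\ \to\ \pm\sqrt{\frac{2\,(H^*-H(k_i))}{(\beta-1)\,\pi M}} .$$

*The sign is positive if $k_i$ lies to the right of the maximizers of $H$, and negative if it lies to the left. Moreover, $J(s\mathbf 1)-J(z^*)\to-c^+H^*/\pi M$.*

The number $k_i$ measures how exposed state $i$ and its successors are to one very long outage. Exposed states hedge above $s$ and sheltered states below it. The spread is of exact order $\sqrt s$ unless every $k_i$ maximizes $H$. In particular, it is of that order whenever $k$ takes three different values.

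### 4.2 The marginal value and its renewal equation

Inequalities and positive parts of vectors are componentwise, and $|\cdot|$ is the maximum norm. The letters $c,C$ denote positive constants that do not change along the limit considered. Put $R=\operatorname{diag}(r_1,\dots,r_n)$ and

$$\mathcal L\varphi=A\varphi'+\nu*\varphi-\operatorname{diag}(q)\varphi,\qquad \Gamma(u)=\int_{(u,\infty)}\nu(dy)\,e^{\Lambda(y-u)},\qquad \hat\Gamma=\int_0^\infty\Gamma .$$

Let $\mathcal I=\{i:\bar\nu_i\not\equiv0\}$. The rows of $\Gamma(u)$ indexed by $\mathcal I$ are strictly positive for small $u$, and the other rows vanish.

**Lemma 1** *Let $\mu\ge0$. For locally Lipschitz $\varphi$, whenever the integrals converge absolutely,*

$$\mathcal L\varphi=(A-\Gamma*)(\varphi'+\Lambda\varphi). \tag{4.1}$$

*Also $Q=(A-\hat\Gamma)\Lambda$ and $\pi(A-\hat\Gamma)=\mu\eta$. If $\mu>0$, then $A^{-1}\hat\Gamma$ has spectral radius less than one. In that case the measure*

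$$Z=\sum_{j\ge0}(A^{-1}\Gamma)^{*j}A^{-1}$$

*has total mass $\hat Z=(A-\hat\Gamma)^{-1}$ and a finite first moment, and $Z*$ inverts $A-\Gamma*$ on functions of linear growth.*

In particular, $\eta\hat Z=\pi/\mu$ and $\hat ZQ=\Lambda$. The central object is the nondecreasing function

$$\sigma=Z*h=\tau-p/\delta,\qquad\text{where }\tau=\hat ZM,\quad p=Z*\bar M .$$

The function $p$ equals $\tau$ on the negative axis and is integrable on $(0,\infty)$, and $-dp=Z*m$. On $[0,\infty)$ it is continuous, and $\eta p$ is strictly decreasing there because $\Gamma_{ii}>0$ near $0$ for $i\in\mathcal I$. Hence $\eta\sigma$ changes sign at exactly one point. Lemma 3 shows that this point is $s$. Put

$$g(x)=\int_s^x\eta\sigma,\qquad B(x)=\int_0^\infty e^{\Lambda t}p(x+t)\,dt,$$

$$U(x)=g(x)\mathbf 1-\int_0^\infty(e^{\Lambda t}-\mathbf 1\eta)\,\sigma(x+t)\,dt .$$

Then $B'+\Lambda B=-p$, $U'+\Lambda U=\sigma$ and $\eta U=g$. By (4.1), $\mathcal LB=-\bar M$ and $\mathcal LU=h$. The function $B$ is nonnegative, nonincreasing and Lipschitz, since minus its right derivative is

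$$b(x)=p(x)+\Lambda B(x)=\int_{t>0}e^{\Lambda t}\,(-dp)(x+t). \tag{4.2}$$

Call a nondecreasing $w:\mathbf R\to\mathbf R^n$ a *solution with source $h$* if $f=\nu*w+h$ is finite and

$$w_i(x)=\int_0^\infty e^{-q_it}\operatorname{med}\{f_i(x-d_it),\,0,\,f_i(x+a_it)\}\,dt, \tag{4.3}$$

where med is the median. This is the optimality equation for the marginal value of inventory.

**Lemma 2** (a) *Let $w$ be a solution with source $h$, or with the constant source $M$, and let $w\le0$ on a left half-line. Then each $w_i$ is locally Lipschitz and strictly increasing, has exactly one zero, and tends to $+\infty$.*

(b) *There is a solution $w$ with source $h$, of linear growth, with $w\le0$ on $(-\infty,0]$. It satisfies, a.e.,*

$$w'+\Lambda w+\sigma=Z*R(w^+)'. \tag{4.4}$$

From now on $w$ is the solution in (b), $\ell$ is the smallest zero of its components, and $D=-\eta w(\ell)-g(\ell)$.

**Lemma 3** *The zeros of the $w_i$ form the unique minimizer $z^*$, and $s$ is the point at which $\eta\sigma$ changes sign. For every $z$,*

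$$E^z[\iota]=\mu,\qquad E^z[G]-E^{z^*}[G]=E^z[rw^+-\iota w],\qquad \pi M\,\overline{X^-}(z)=E^z[\iota B]. \tag{4.5}$$

*Furthermore,*

$$E^{z^*}[\iota U]=-\mu D,\qquad J(s\mathbf 1)-J(z^*)=c^+(\bar r-\bar d)D,\qquad D\ge\sum_i\eta_i\min(1,d_i/a_i)\,|w_i(s)|. \tag{4.6}$$

**Lemma 4** *The following bounds hold, with constants that are uniform along the limits in Theorems 1–3.*

(a) $w(x)\le C(x-\ell)^+\mathbf 1$.

(b) $\ell\le s$ *and* $|w(\ell)|\le C|\sigma(\ell-)|$.

(c) $\min_j\sigma_j(\ell+1)\ge-C\big(1+\max_j\sigma_j^+(\ell+1)\big)$.

**Lemma 5** *Consider a sequence of problems with $M$ and $Q$ fixed. Let $r,d,\Lambda$ and, weakly, $\nu$ converge to the data of a limiting system with $\mu\ge0$. Suppose that:*

(i) *$h(s+x)\to M$ and $\sigma(s+x)\to\sigma^\infty(x)$ for every $x$, where $\sigma^\infty$ is continuous and $\eta\sigma^\infty(-\infty)=-\infty$;*

(ii) *$|\sigma(s-y)|\le\Phi(y)$ for $y\ge0$, where $\Phi$ is nondecreasing and, for every $K$, the function $y\mapsto\int_0^{y+K}\Phi$ is uniformly integrable under the measures $\nu$.*

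*Then $s-\ell$ is bounded, and $w(s+\cdot)$ converges locally uniformly to a solution as in Lemma 2(a). Both $z^*-s\mathbf 1$ and $D$ converge. Their limits depend only on the limiting system and on $\sigma^\infty$, and the second is positive unless the first is zero.*

We also use the Markov renewal theorem (Asmussen 2003, Section VII.4), in the following form. Consider an irreducible matrix of densities on $(0,\infty)$ with a finite first moment, whose total mass has spectral radius one.

- The locally bounded solution of its renewal equation converges to a strictly positive limit if the forcing term is nonnegative, directly Riemann integrable and not a.e. zero.
- If the kernel is stochastic, then the state and the overshoot at first passage over a distant level converge in law. The limit does not depend on the starting point.

### 4.3 Proofs of the theorems

*Proof of Theorem 1(a)* Apply (4.1) to $e^{-\theta x}$ times a constant vector. This gives

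$$F(\theta)=(A-\Gamma_\theta)(\Lambda-\theta\,\mathrm{Id}),\qquad \Gamma_\theta=\int_0^\infty e^{\theta u}\Gamma(u)\,du .$$

The last factor is invertible. Multiplying by the left Perron vector of $F(\theta)$ shows that $A^{-1}\Gamma_\theta$ has a positive left eigenvector with eigenvalue one. Its positive $\mathcal I\times\mathcal I$ block therefore has spectral radius one.

We have $Ap=\bar M+\Gamma*p$. On $[0,\infty)$, the components of $p$ outside $\mathcal I$ vanish. The other components of $e^{\theta x}p(x)$ solve a renewal equation with the tilted block as kernel and with forcing term

$$e^{\theta x}A^{-1}\Big(\bar M(x)+\int_x^\infty\Gamma(u)\tau\,du\Big).$$

This term is integrable and is $e^{\theta x}$ times a nonincreasing function, so it is directly Riemann integrable. Hence $e^{\theta x}p(x)$ is bounded on $\mathbf R$ and converges, as $x\to\infty$, to a vector $\phi\ge0$ with $\phi\ne0$.

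The equation $\eta p(s)=\delta\,\eta\tau$ now gives the expansion of $s$, and

$$\sigma(s+x)\to\tau-\frac{\eta\tau}{\eta\phi}\,\phi\,e^{-\theta x}.$$

Also $h(s+x)\to M$, because $\bar M(x)=o(e^{-\theta x})$. Lemma 5 with $\Phi(y)=Ce^{\theta y}$, together with (4.6), completes the proof. □

Part (b) is proved in Appendix 3.

*Proof of Theorem 2* The drop in an outage is a linear function, with converging coefficients, of the times spent in the deficient states. Hence $\nu$ converges weakly, with $y^2$ uniformly integrable.

The generators $\Lambda$ are bounded, and any limit point solves (3.3) for the limiting system. For such a solution, $e^{\Lambda(x_0-x)}$ is bounded and harmonic on $x\le x_0$ for the process run at capacity. That process has zero drift, so it reaches $x_0$ almost surely. Optional stopping identifies the limit point with its first-passage generator. Thus $\Lambda$ converges, and $\Gamma$ converges in $L^1((1+u)\,du)$.

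*Step 1: the increments of $\sigma$ are bounded.* The measure $AZ-\Gamma*Z$ is the identity matrix placed at $0$. Evaluate it on $[0,x]$, multiply by $\pi$, and use Lemma 1:

$$\int_{[0,x]}\Big(\mu\eta+\pi\int_{x-y}^\infty\Gamma\Big)Z(dy)=\pi .$$

For a small fixed $\epsilon$, all components of $\pi\int_\epsilon^\infty\Gamma$ are bounded away from zero. Hence $Z([x-\epsilon,x])$ is uniformly bounded. Since $d\sigma=\delta^{-1}Z*m$,

$$|\sigma(x)-\sigma(x')|\le C(1+|x-x'|). \tag{4.7}$$

On the negative axis, $\eta\sigma=(1-1/\delta)\pi M/\mu\to-\infty$. It follows that $s\to\infty$, that $\eta\sigma(s)=0$, and that $h(s+x)\to M$.

*Step 2: $\sigma(s)$ is bounded.* Since $\eta\sigma(s)=0$, we can write $\sigma(s)=\Lambda\xi$ for some vector $\xi$. By Lemma 1 and (4.7),

$$Q\xi=(A-\hat\Gamma)\sigma(s)=h(s)+\int_0^\infty\Gamma(u)\big(\sigma(s-u)-\sigma(s)\big)\,du=O(1).$$

So $\xi$ is bounded modulo constant vectors, and $\sigma(s)$ is bounded.

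*Step 3: the limit of $\sigma$.* By Helly's theorem, every subsequence has a further subsequence along which $\sigma(s+\cdot)$ converges pointwise. The limit satisfies (4.7) and, with the limiting data,

$$A\sigma^\infty=M+\Gamma*\sigma^\infty,\qquad \eta\sigma^\infty(0)=0. \tag{4.8}$$

In particular, it is continuous.

Now $\pi(A-\hat\Gamma)=0$, so the $\mathcal I\times\mathcal I$ block of $A^{-1}\hat\Gamma$ has spectral radius one. Let $\phi$ be its right Perron vector, extended by zero. It spans the kernel of $A-\hat\Gamma$.

For fixed $t$, the function $\Delta=\sigma^\infty(\cdot+t)-\sigma^\infty$ is bounded and continuous, and $A\Delta=\Gamma*\Delta$. It vanishes outside $\mathcal I$. On $\mathcal I$, the ratio $\Delta_i/\phi_i$ is a bounded harmonic function of a Markov renewal process. Stopping that process at a distant level and using the convergence of the overshoot shows that the ratio is constant.

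Therefore $\sigma^\infty(x)=\sigma_0+x\sigma_1$, where $\sigma_1$ is a multiple of $\phi$. Equation (4.8) becomes

$$(A-\hat\Gamma)\sigma_0=M-\Big(\int_0^\infty u\,\Gamma(u)\,du\Big)\sigma_1,\qquad \eta\sigma_0=0 .$$

Multiplication by $\pi$ determines $\sigma_1$ as a positive multiple of $\phi$. The two equations then determine $\sigma_0$. Neither vector depends on $\delta$. So the whole sequence converges, and Lemma 5 with $\Phi(y)=C(1+y)$, together with (4.6), completes the proof. □

*Proof of Theorem 3* Put $\kappa=(\beta-1)\pi M$.

*Step 1: the behaviour of $\sigma$.* For fixed $K$, we have $\bar\nu(u)-\bar\nu(u+K)=o(\bar F(u))$. Since also $e^{\Lambda t}\to\mathbf 1\eta$, it follows that $\Gamma(u)/\bar F(u)\to\lambda\eta$.

Suppose two integrable functions on $(0,\infty)$ have integrals $\hat f_1,\hat f_2$, and that their ratios to $\bar F$ tend to $c_1,c_2$. Splitting the convolution at $x/2$ shows that its ratio to $\bar F$ tends to $c_1\hat f_2+\hat f_1c_2$.

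In a $j$-fold convolution, one of the arguments is at least $x/j$. Potter's bounds (Bingham et al. 1987) and Lemma 1 therefore give

$$|(A^{-1}\Gamma)^{*j}(x)|\le Cj^{\beta+2}\varrho^{\,j}\bar F(x)$$

for some $\varrho<1$, all $j\ge1$ and all large $x$. We may thus sum over $j$. The density of $Z$, divided by $\bar F$, tends to $\hat Z\lambda\eta\hat Z$. Consequently,

$$-p'(x)/\bar F(x)\to\hat Z\chi,\qquad p(x)/(x\bar F(x))\to\hat Z\chi/(\beta-1),$$

where the second limit is Karamata's theorem.

From $\eta p(s)=\delta\pi M/\mu$ we get $s\to\infty$ and $\delta\sim\pi\chi\,s\bar F(s)/\kappa$. Hence

$$\sigma(s)\to\hat ZQk=\Lambda k,\qquad \mu\,g(s+\xi\sqrt s)\to\kappa\xi^2/2\quad\text{for each }\xi\in\mathbf R. \tag{4.9}$$

Since $\sigma\le\tau$, Lemma 4(c) gives $\eta p(\ell+1)\le C\,\eta p(s)$. By regular variation, $\ell\ge\epsilon_0s$ for some $\epsilon_0\in(0,1)$ and all small $\delta$.

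On $[\epsilon_0s,2s]$ we have $|\sigma'|\le C/s$ and $\eta\sigma'\ge c/s$. Put $t(x)=\min(1,|x-s|/s)$. For $x\ge\epsilon_0s$ it follows that

$$|\sigma(x)-\sigma(s)|\le Ct(x),\qquad cs\,t(x)^2\le g(x)\le C(x-s)^2/s. \tag{4.10}$$

Everywhere, $|\sigma|\le C/\delta$, which is at most a power of $s$.

*Step 2: a lower bound on the cost.* Because $\eta k=0$, we have $k=-\int_0^\infty(e^{\Lambda t}-\mathbf 1\eta)\Lambda k\,dt$. The definition of $U$, with (4.9) and (4.10), then gives

$$U_i(x)-k_i\ge cs\,t(x)^2-Ct(x)-o(1)\ge-o(1),$$

uniformly in $x\ge\epsilon_0s$.

Under $z^*$, production is lost only when $X\ge\ell$. The numbers $y_i=E^{z^*}[\iota;\alpha=i]$ lie in $[0,\pi_ir_i]$ and sum to $\mu$. So, for every real $\omega$,

$$\sum_i y_ik_i=\mu\omega-\sum_i y_i(\omega-k_i)\ge H(\omega).$$

By (4.6),

$$-\mu D\ge H^*-o(1). \tag{4.11}$$

*Step 3: reduction to a scalar equation.* Define

$$\langle\varphi\rangle=\frac1{2\sqrt s}\int e^{-|x-s|/\sqrt s}\varphi(x)\,dx,\qquad N=\langle|w|\rangle,\qquad \omega(x)=\eta w(x).$$

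By Step 1, $\langle|\sigma-\Lambda k|\rangle\to0$ and $\langle g\rangle=O(1)$. The region $x<\epsilon_0s$ does not contribute, because its weight is exponentially small in $\sqrt s$.

If $\varphi$ is nondecreasing, locally Lipschitz and of linear growth, integration by parts gives $\langle\varphi'\rangle\le\langle|\varphi|\rangle/\sqrt s$. Apply this to the components of $w$ and of $Z*Rw^+$, noting that $0\le Z*Rw^+\le\hat ZRw^+$. Then (4.4) yields $\langle|\Lambda(w+k)|\rangle=o(1+N)$. Equivalently,

$$\langle|w-\omega\mathbf 1+k|\rangle=o(1+N). \tag{4.12}$$

Next, multiply (4.4) by $\eta$ and integrate from $\ell$. This gives

$$\omega+g+D=\eta\,(Z*Rw^+)$$

on the whole line. For $u\ge0$,

$$0\le\langle w_i^+-w_i^+(\cdot-u)\rangle\le(1-e^{-u/\sqrt s})\langle w_i^+\rangle .$$

Hence $\langle|\hat ZRw^+-Z*Rw^+|\rangle=o(N)$. Using $\mu\eta\hat Z=\pi$ and (4.12), we obtain

$$\langle|H(\omega)+\mu g+\mu D|\rangle=o(1+N). \tag{4.13}$$

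*Step 4: the limit.* By (4.11) and (4.13), $\langle H(\omega)\rangle\ge-C-o(N)$. On the other hand, $H(\omega)\le C-c|\omega|$, and (4.12) gives $N\le\langle|\omega|\rangle+C+o(N)$. So $N$ is bounded, and then so is $D$.

The nondecreasing functions $\xi\mapsto\omega(s+\xi\sqrt s)$ are therefore locally bounded. Along a subsequence, they converge pointwise to a nondecreasing function $\Omega$, and $-\mu D\to C_\infty\ge H^*$. By (4.9), (4.13) and Fatou's lemma,

$$H(\Omega(\xi))=C_\infty-\kappa\xi^2/2\quad\text{for a.e. }\xi .$$

Letting $\xi\to0$ forces $C_\infty=H^*$. Since $\Omega$ is nondecreasing, $\Omega(\xi)$ is the larger root of this equation for a.e. $\xi>0$, and the smaller root for a.e. $\xi<0$.

By (4.12), the increasing function $w_i(s+\xi\sqrt s)$ converges locally in $L^1$ to $\Omega(\xi)-k_i$. Its zero therefore converges to the point where $\Omega-k_i$ changes sign, which is the point stated in the theorem. The limits do not depend on the subsequence. The last assertion follows from (4.6). □

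## 5 An example

Consider the system in Section 5.2.1 of Gürkan et al. (2007). Demand is a constant $d<80/7$, and states 1 and 2 have capacities 20 and 40. State 1 fails at rate 4 and moves to state 2 at rate 1. State 2 returns to state 1 at rate 2. A repair has mean 1/2 and ends in state 1. We read the first row of their Fig. 4 as the failed state, which reproduces the loads $7d/80$ in their Table 10.

### 5.1 Exponential repairs

Suppose $z_2^*>0$, as is the case for small $\delta$ or high load. For $x>0$ we have $f_2=2w_1+1$. Hence $w_1(z_2^*)=-1/2$ and $z_1^*>z_2^*$.

Also $f_1=4w_0+w_2+1$ for $x>0$, where $w_0$ collects the outage terms and satisfies $dw_0'=2(w_1-w_0)+1$. Put $a=20-d$. Between the two hedging points, Eq. (A.1) of Appendix 1 gives

$$aw_1'=5w_1-f_1,\qquad dw_2'=2(w_1-w_2)+1.$$

Eliminating $w_0$ and $w_2$ leaves

$$w_1''=\gamma w_1'-\frac7{ad},\qquad \gamma=\frac5a-\frac2d .$$

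At $z_1^*$ we have $w_1=w_1'=0$. So the gap $\Delta=z_1^*-z_2^*$ solves

$$\frac{e^{-\gamma\Delta}-1+\gamma\Delta}{\gamma^2}=\frac{ad}{14},$$

where the left side is read as $\Delta^2/2$ if $\gamma=0$. The costs do not appear in this equation.

| $d$ | 5 | 6 | 7 | 8 | 9 | 10 | $\uparrow80/7$ |
|---|---|---|---|---|---|---|---|
| Gap simulated by Gürkan et al. | 3.10 | 3.27 | 3.55 | 3.72 | 3.08 | 4.10 | – |
| Gap from the equation | 3.16 | 3.51 | 3.83 | 4.13 | 4.40 | 4.65 | 4.99 |

The exact gap increases slowly across the table and has a finite limit. Theorem 2 suggests why it is hard to locate by simulation at high load: the entire benefit of using two hedging points tends to zero.

### 5.2 Pareto repairs

Now let repairs be Pareto with index $\beta>2$ and the same mean. Then $\pi=(2/3,1/3)$, $M=(3,1)^\top$ and $\mu=(80-7d)/3$. The vector $\chi$ is a multiple of $(1,0)^\top$, so $k_1-k_2=1/2$. Between $k_2$ and $k_1$, the slope of $H$ is $(40-7d)/3$.

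For $d\ne40/7$, Theorem 3 gives

$$z_1^*-z_2^*\sim\sqrt{\frac{|40-7d|}{7(\beta-1)}\,s}\qquad(\delta\to0).$$

For the same machine with $\delta$ fixed and $d\uparrow80/7$, Theorem 2 shows that the gap converges. Knowing that the hedging level is high therefore does not determine the size of the gap.

## 6 Conclusions

For the systems studied here, optimal hedging points move asymptotically in parallel when the load tends to one. They also do so when the backlog cost grows and outages satisfy a Cramér condition. In these regimes, a spacing computed once can be reused for other cost ratios, and only a common level remains to be tuned. With regularly varying outages and a growing backlog cost, the spacing follows a square-root law instead.

Our proofs need exponential holding times in the non-deficient states and exclude states with $r_i=d_i$. The load conjecture for the full generalized semi-Markov model of Gürkan et al. (2007) remains open. We have treated the service-level problem only in the regime of Theorem 1.

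## Appendix 1: Proofs of Lemmas 1–3

*Proof of Lemma 1* Differentiating $e^{\Lambda(y-u)}\varphi(x-u)$ in $u$ gives

$$\varphi(x-y)=e^{\Lambda y}\varphi(x)-\int_0^ye^{\Lambda(y-u)}(\varphi'+\Lambda\varphi)(x-u)\,du .$$

Integrate against $\nu(dy)$ and use (3.3) to obtain (4.1). Constant $\varphi$ gives $Q=(A-\hat\Gamma)\Lambda$. Thus $\pi(A-\hat\Gamma)$ is a multiple of $\eta$, and $\Gamma(u)\mathbf 1=\bar\nu(u)$ shows that the multiple is $\mu$.

If $\mu>0$, right multiplication by $A^{-1}\hat\Gamma$ strictly decreases the positive vector $\pi A$. So its spectral radius is less than one. The kernel $\Gamma$ has a finite first moment because $\nu$ has a finite second moment. The claims about $Z$ follow by summing the series. □

*Proof of Lemma 2* Since $f_i$ is nondecreasing, (4.3) says that

$$w_i^+(x)=\int_0^\infty e^{-q_it}f_i^+(x-d_it)\,dt,\qquad w_i^-(x)=\int_0^\infty e^{-q_it}f_i^-(x+a_it)\,dt .$$

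Hence $w_i$ is locally Lipschitz and, a.e.,

$$d_i(w_i^+)'+q_iw_i^+=f_i^+,\qquad -a_i(w_i^-)'+q_iw_i^-=f_i^-. \tag{A.1}$$

Subtracting these equations gives

$$\mathcal Lw+h=R(w^+)'. \tag{A.2}$$

(a) We have $f_i(+\infty)=q_iw_i(+\infty)$. If one $w_i(+\infty)$ were finite, then all would be finite by irreducibility, and $Qw(+\infty)+M=0$. This contradicts $\pi M>0$. So each $w_i$ tends to $+\infty$ and has a zero.

Thus $f_i\le0$ far to the left and $f_i>0$ far to the right. The integral formulas then give $q_i|w_i(x)|<|f_i(x)|$ wherever $w_i(x)\ne0$. By (A.1), $w_i$ is strictly increasing off its zero set.

Suppose that $w_i$ vanishes on an open interval. Then so does $f_i$, and each of its nondecreasing summands is constant there. For $y$ in the support of $\nu_{ij}$, the function $w_j$ is therefore constant, hence zero, on the interval shifted by $-y$. It follows that the source vanishes on the original interval.

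This is impossible for the source $M$. For the source $h$, repeat the argument around a cycle of transitions with positive total drop. Eventually the interval lies in $(-\infty,0)$, where $h<0$, again a contradiction.

(b) Let $Tw$ denote the right side of (4.3). The operator $T$ preserves order and maps nondecreasing functions to nondecreasing functions.

Take $\underline w=-B/\delta$. Then $\mathcal L\underline w+h=M$, so the corresponding $f$ satisfies $\min(f_i,0)\ge q_i\underline w_i-a_i\underline w_i'$ a.e. Integration gives $T\underline w\ge\underline w$.

Take $\overline w=C_0x^+\mathbf 1$ with $C_0=\max_iM_i/d_i$. The corresponding $f$ satisfies $f_i^+\le q_i\overline w_i+d_i\overline w_i'$ a.e. Integration gives $T\overline w\le\overline w$.

Since $\underline w\le\overline w$, the iterates of $\underline w$ increase to a fixed point between these two functions. Both $w$ and, by (A.1), $w'$ have linear growth. Applying $Z*$ to (A.2) and using (4.1) gives (4.4). □

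*Proof of Lemma 3* Let $\varphi,\psi$ be locally Lipschitz, of linear growth, with $\mathcal L\varphi=\psi'$ a.e. We claim that, for all $z$ and $x$,

$$E^z[\iota\varphi]-E^z[\psi]=\pi\Big(A\varphi(x)-\int_0^\infty\nu((y,\infty))\,\varphi(x-y)\,dy-\psi(x)\Big). \tag{A.3}$$

Let $V'=\varphi$. The vector $\mathcal LV-\psi$ is constant. After adding a constant vector to $V$, we may assume that it is a multiple of $\mathbf 1$. Now

$$\mathcal LV(x)=A\varphi(x)-\int_0^\infty\nu((y,\infty))\,\varphi(x-y)\,dy+QV(x).$$

Multiplication by $\pi$ identifies the multiple with the right side of (A.3). The display also shows that $QV$, and hence each $V_i-V_j$, has linear growth.

The stationary process $V_\alpha(X)$ therefore has integrable increments, with mean $E^z[\mathcal LV-\iota\varphi]$ per unit time. An integrable difference of identically distributed random variables has mean zero. This proves (A.3), which we apply to five pairs $(\varphi,\psi)$.

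1. The pair $(\mathbf 1,0)$ gives $E^z[\iota]=\mu$.

2. The pair $(w,Rw^+-G)$ shows that $E^z[G]-E^z[rw^+-\iota w]$ does not depend on $z$. The integrand $rw^+-\iota w$ is nonnegative, and it vanishes identically when $z$ is the vector of zeros of $w$. At the atom $(z_i,i)$ it equals $d_iw_i^+(z_i)+a_iw_i^-(z_i)$, which is positive unless $w_i(z_i)=0$. This identifies $z^*$ and gives the second identity in (4.5).

3. The pair $(B,\int_x^\infty\bar M)$ gives the third identity in (4.5). Indeed, the right side of (A.3) tends to zero as $x\to\infty$.

4. For the pair $(w+U,Rw^+)$, we have $\varphi'+\Lambda\varphi=0$ on $x<\ell$. So $\varphi$ is bounded there and tends to $-D\mathbf 1$ as $x\to-\infty$. This gives $E^{z^*}[\iota U]=-\mu D$.

5. The pair $(U,G)$ shows that $E^z[G]-E^z[\iota U]$ does not depend on $z$.

Under a common hedging point $t$, cumulative lost production follows the running maximum of the process run at capacity. Hence production is lost only at $X=t$, and a fraction $\eta_i$ of it is lost in state $i$. So $E^{t\mathbf 1}[\iota U]=\mu g(t)$. This identifies $s$ and, with (3.2), gives the formula for the saving.

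Finally, under $s\mathbf 1$ the atom $(s,i)$ has probability $\mu\eta_i/a_i$. Keeping only these atoms in the second identity of (4.5) gives the lower bound on $D$. □

## Appendix 2: Proofs of Lemmas 4 and 5

*Proof of Lemma 4* (a) Suppose that $w_i(x)>0$ is the largest component of $w(x)$. Then $(\nu*w)_i(x)\le q_iw_i(x)$, so $d_iw_i'(x)\le M_i$ by (A.1). Thus $\max_jw_j^+$ vanishes at $\ell$ and has a.e. slope at most $C_0$.

(b) On $x<\ell$, Eq. (4.4) reads $w'+\Lambda w+\sigma=0$. Therefore $\eta\sigma=-\eta w'\le0$ there, which gives $\ell\le s$. Since $w'\ge0$, it also gives $|w'|\le C|\sigma|$, and so $|\Lambda w|\le C|\sigma|$. Let $x\uparrow\ell$, and use the fact that one component of $w(\ell)$ is zero.

(c) The right side of (4.4) is nonnegative. Integrating over $[\ell,\ell+1]$ and using (a), we get

$$w(\ell)\le e^{\Lambda}w(\ell+1)+\int_0^1e^{\Lambda t}\sigma(\ell+t)\,dt\le C_0\mathbf 1+\Big(\int_0^1e^{\Lambda t}dt\Big)\sigma(\ell+1).$$

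The last matrix is stochastic with strictly positive entries. Take a row in which $w_i(\ell)=0$. □

*Proof of Lemma 5* Since $\ell\le s$, the vector $\sigma(\ell+1)$ is bounded above by (i). By Lemma 4(c) it is then bounded below. As $\eta\sigma^\infty(-\infty)=-\infty$, it follows that $s-\ell$ is bounded. By Lemma 4(b), so is $w(\ell)$.

For $x\le\ell$, Eq. (4.4) gives

$$w(x)=e^{\Lambda(\ell-x)}w(\ell)+\int_x^\ell e^{\Lambda(t-x)}\sigma(t)\,dt. \tag{A.4}$$

Together with Lemma 4(a), this yields, for $y\ge0$,

$$|w(s-y)|\le C+\int_0^y\Phi,\qquad |w(s+y)|\le C(1+y).$$

Hence $f(s+\cdot)$ is locally bounded. By (A.1), the functions $w(s+\cdot)$ are locally equi-Lipschitz.

Take a locally uniformly convergent subsequence. By (ii), $\nu*w$ converges as well. The median in (4.3) lies between $0$ and $f_i(x)$, so we can pass to the limit there. The limit is a solution with source $M$. On a left half-line it is nonpositive and satisfies $w'+\Lambda w+\sigma^\infty=0$.

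We claim that there is only one such solution. Let $w$ and $\tilde w$ be two of them. By Lemma 2(a), we can choose $x_0<x_1$ such that all their zeros lie in $(x_0,x_1)$ and the differential equation holds for both on $(-\infty,x_0]$.

On that half-line, $(w-\tilde w)(x)=e^{\Lambda(x_0-x)}(w-\tilde w)(x_0)$. Therefore $K=\sup_{x\le x_1}|w-\tilde w|$ is finite and is attained on $[x_0,x_1]$. It follows that $|f_i-\tilde f_i|\le q_iK$ on $(-\infty,x_1]$.

Now let $x\in[x_0,x_1]$. Both $f_i$ and $\tilde f_i$ are positive from $x_1$ on. So in (4.3) we may replace $x+a_it$ by $\min(x+a_it,x_1)$ without changing either median. Both medians vanish for $t>t_0=(x_1-x_0)/\min_j\min(a_j,d_j)$. The median is 1-Lipschitz in the maximum norm, and so

$$|w_i(x)-\tilde w_i(x)|\le(1-e^{-q_it_0})K .$$

Thus $K=0$. As $x_1$ can be arbitrarily large, $w=\tilde w$.

Consequently the whole sequence $w(s+\cdot)$ converges. The limit is strictly increasing, so the zeros converge too, and so does $D=-\eta w(\ell)+\int_\ell^s\eta\sigma$. The last claim of the lemma follows from the inequality in (4.6). □

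## Appendix 3: Proof of Theorem 1(b)

Translate $z$ by $t\mathbf 1$ in the third identity of (4.5), and take the right derivative at $t=0$. This gives

$$\pi M\,P_{blog}(z)=E^z[\iota b].$$

For small $\delta$ we have $\ell>0$, and $b$ is continuous on $(0,\infty)$. So $t\mapsto J(z^*+t\mathbf 1)$ is differentiable at $0$, with derivative $c^+(1-P_{blog}(z^*)/\delta)$. Hence $P_{blog}(z^*)=\delta$, and $z^*$ is feasible.

From $e^{\theta x}p(x)\to\phi$ and (4.2) we obtain

$$e^{\theta x}B(x)\to\phi_B=(\theta\,\mathrm{Id}-\Lambda)^{-1}\phi>0,\qquad e^{\theta x}b(x)\to\theta\phi_B .$$

By (4.2), $b$ is also continuous and strictly positive on $[0,\infty)$. Thus $b(x)\ge ce^{-\theta x}\mathbf 1$ there.

*Step 1: $\hat z$ rarely acts against the sign of $w$.* Put $\Psi=(b/\theta-(1-\delta)B)/\delta$. Then

$$\pi M\Big(\overline{X^+}(z)+\frac{P_{blog}(z)}{\theta\delta}\Big)=E^z[G]+E^z[\iota\Psi].$$

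The left side is no larger at $\hat z$ than at $z^*$. By (4.5),

$$E^{\hat z}[rw^+-\iota w+\iota\Psi]\le E^{z^*}[\iota\Psi].$$

Since $e^{-\theta s}$ is of order $\delta$, we have $\Psi\to0$ uniformly on $[s-K,\infty)$ for each fixed $K$. In particular, the right side tends to zero.

On $x<\ell$, the function $\varphi=w+B/\delta$ satisfies $\varphi'+\Lambda\varphi=-\tau$, and $\varphi(\ell)$ is bounded. So $|\varphi(x)|\le C(1+s-x)$ there. If $K$ is large enough, then for $0\le x\le s-K$,

$$-w_i(x)+\Psi_i(x)\ge ce^{\theta(s-x)}-C(1+s-x)\ge1 .$$

Because $\hat z\ge0$, no production is lost while $X<0$. We conclude that

$$E^{\hat z}[\iota;\ X\le s-K]+E^{\hat z}[rw^+-\iota w;\ X>s-K]\to0. \tag{A.5}$$

By Lemma 5, we may also take $K$ so large that $|z^*-s\mathbf 1|<K$ and $w(s+K)\ge\mathbf 1$.

*Step 2: $\hat z$ keeps the inventory near $s$ with positive probability.* Since $E^{\hat z}[\iota]=\mu$, (A.5) gives $P(X>s-K)\ge c$. On $X>s+K$ we have $rw^+-\iota w=vw\ge v$. Hence $E^{\hat z}[v;\ X>s+K]\to0$.

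The stationary process $(X-s-K)^+$ has only downward jumps, so its mean drift between jumps is nonnegative. That is,

$$E^{\hat z}[v;\ X>s+K]\ge\min_id_i\cdot P(X>s+K).$$

It follows that $P(|X-s|\le K)\ge c$.

*Step 3: conclusion.* Suppose that $|\hat z_i-z_i^*|\ge\epsilon$ along a subsequence, and start the process under $\hat z$ in steady state. With probability bounded away from zero, three things happen: $|X(0)-s|\le K$; the environment reaches $i$ by time 1, with total drop below a fixed constant; and it stays in $i$ until a fixed time $t_1$.

If $t_1$ is large enough, then on this event $X(t_1)$ lies between $\hat z_i$ and $z_i^*$, at distance at least $\epsilon$ from $z_i^*$. There are two cases.

- If $\hat z_i<z_i^*$, then $\iota\ge a_i$ and $w_i(X(t_1))\le-c$.
- If $\hat z_i>z_i^*$, then $v\ge d_i$ and $w_i(X(t_1))\ge c$.

The bounds on $w_i$ hold because the limit of $w_i(s+\cdot)$ is strictly increasing. In both cases, the integrand in (A.5) is bounded away from zero at time $t_1$ on this event. By stationarity, this contradicts (A.5). Hence $\hat z-z^*\to0$, and part (a) completes the proof. □
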